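# The Golden Ratio Is the Critical Error Exponent of Fully Over-relaxed ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the subproblems of over-relaxed ADMM must be solved when the relaxation parameter takes its extreme value $\alpha=2$. The objective is convex with one smooth block, and the $k$-th subproblems are solved to accuracy $k^{-c}$ in value. We prove that the objective error of the last iterate vanishes in the worst case if and only if $c$ exceeds the golden ratio $\varphi=(1+\sqrt5)/2$. After $T$ iterations, the worst-case error has order $T^{\varphi-c}$ for $c<2$ and $T^{-1/2}$ for $c\ge3$. In between, the exponent is piecewise linear in $c$, with infinitely many pieces given by Fibonacci numbers. These rates follow from one formula, sharp up to constant factors, for all nonincreasing tolerances that satisfy a doubling condition. The upper bound compares dissipation on different time scales. The lower bound uses a nested family of oscillations.

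**Keywords:** Over-relaxed ADMM; Peaceman–Rachford Splitting; Inexact Solution; Dissipativity Theory

## 1. Introduction

The alternating direction method of multipliers (ADMM) is a standard tool for convex problems of the form

$$\min_{x,z}\ f(x)+g(z)\quad\text{s.t.}\quad Ax+Bz=b, \tag{1}$$

where $f$ is often a smooth loss and $g$ a nonsmooth regularizer. With penalty $\rho>0$ and relaxation parameter $\alpha$, the over-relaxed method (Eckstein and Bertsekas, 1992) reads

$$\begin{aligned}
x_{k+1}&\approx\operatorname*{argmin}_x\ f(x)+\tfrac\rho2\|Ax+Bz_k-b-u_k\|^2,\\
z_{k+1}&\approx\operatorname*{argmin}_z\ g(z)+\tfrac\rho2\|\alpha Ax_{k+1}-(1-\alpha)Bz_k+Bz-\alpha b-u_k\|^2,\\
u_{k+1}&=u_k-\big(\alpha Ax_{k+1}-(1-\alpha)Bz_k+Bz_{k+1}-\alpha b\big).
\end{aligned}\tag{2}$$

The sign $\approx$ means that the two minimum values are attained to within $\epsilon_{k+1}$ and $\delta_{k+1}$, respectively.

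Zhou and Pan (2024) study (2) for smooth $f$ and invertible $A$. Without strong convexity, they bound the error of the *averaged* iterates. Their bound tends to zero for tolerances $k^{-c}$ with $c>1$, and it is asserted for $\alpha=2$ and even beyond. Their experiments report the *last* iterate, with $\alpha=1.8$ and $c=1,2,3$.

Convergence can fail for every $\alpha>2$ (Remark 14), so $\alpha=2$ is the true endpoint. We ask which tolerances the last iterate can withstand there. Table 1 gives the answer.

**Table 1:** Worst-case objective error of $z_T$ for $\alpha=2$ and tolerances $k^{-c}$.

| Range of $c$ | Exact order |
|---|---|
| $0<c<2$ | $T^{\varphi-c}$ |
| $c=2$ | $T^{\varphi-2}(\log T)^{\varphi}$ |
| $2<c\le 21/10$ | infinitely many pieces (Corollary 10) |
| $21/10\le c\le16/7$ | $T^{-(2c+1)/13}$ |
| $16/7\le c\le3$ | $T^{-(c+2)/10}$ |
| $c\ge3$ | $T^{-1/2}$ |

### 1.1. Related Work

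Nishihara et al. (2015) treat over-relaxed ADMM as a dynamical system, and Hu and Lessard (2017) apply dissipativity to first-order methods. Zhou and Pan (2024) combine these ideas and allow errors. We adopt their problem class and error model.

For $\alpha<2$, ADMM iterates an averaged operator. Residual rates for inexact averaged iterations are due to Liang et al. (2016) and Bravo et al. (2019). Davis and Yin (2017) obtain faster rates when one function is smooth. Recently, Liu and Hu (2026) found the exact last-iterate bound in that case for a range of stepsizes and for $15/16\le\alpha\le25/16$. They also give a sharp estimate for additive errors at $\alpha=1$.

For $\alpha=2$, the method is Peaceman–Rachford splitting (Lions and Mercier, 1979), whose operator is only nonexpansive. The results we know for this case have one of two limitations.

- They concern averages of the iterates (Davis and Yin, 2017; Adona et al., 2017; Chen et al., 2025).
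- They need an extra hypothesis, such as uniform monotonicity; see Combettes (2023, Section 6.4.2).

The golden ratio is also the classical bound on the multiplier stepsize of ADMM (Fortin and Glowinski, 1983). That is a different parameter, and we know of no connection.

### 1.2. Organization and Contributions of This Paper

Section 2 fixes the setting. Sections 3 and 4 give the upper and lower bounds, and Section 5 evaluates them. Proofs are in the Appendix. Our contributions are as follows.

- We bound the last-iterate error of inexact ADMM at $\alpha=2$ for every $\rho>0$, without strong convexity and without summable errors (Theorem 6). The main tool is an inequality that links the motion of the iterates on two time scales.
- We show that the bound is attained up to a constant factor, for every horizon and every tolerance sequence that we allow (Theorem 9).
- We deduce Table 1. In particular, for $3/2<c\le\varphi$ the last iterate converges in value for every $\alpha\in(0,2)$, but this guarantee fails at $\alpha=2$.

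## 2. Preliminaries and Notation

Norms are Euclidean, and $\operatorname{prox}_\psi(t)$ is the minimizer of $\psi+\frac12\|\cdot-t\|^2$.

**Assumption 1** *The function $f$ is convex and $L$-smooth, and $g$ is closed, proper and convex. The matrix $A$ is invertible, $B$ has full column rank, and $L/(\rho\,\sigma_{\min}(A)^2)\le\kappa$. There is a feasible pair $(x_\star,z_\star)$ and a vector $u_\star$ with $\nabla f(x_\star)=\rho A^\top u_\star$ and $\rho B^\top u_\star\in\partial g(z_\star)$.*

**Assumption 2** *We have $0\le\delta_k\le\epsilon_k$. The numbers $\eta_k=\sqrt{32\epsilon_k/\rho}$ are positive and nonincreasing, and $\eta_k\le\Lambda\eta_{2k}$ for all $k\ge1$.*

We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $\kappa$ and $\Lambda$.

Every $z$ determines a feasible pair, with objective value $\Phi(z)=f(A^{-1}(b-Bz))+g(z)$. Fix $\rho$, $\kappa$, the tolerances and $R_0\ge0$. The quantity we study is

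$$W_T=\sup\ \big[\Phi(z_T)-\Phi(z_\star)\big].$$

The supremum is over all finite dimensions, all problems satisfying Assumption 1, and all runs of (2) with $\alpha=2$ and $\|u_0-u_\star-B(z_0-z_\star)\|\le R_0$.

For a horizon $T\ge4$, set

$$R_k=R_0+\sum_{i=1}^k\eta_i,\qquad h=\frac{\eta_T}{R_T},\qquad\theta=Th\in(0,1].$$

Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers, and define

$$\lambda_\ell=\frac{F_{2\ell-1}}{F_{2\ell+1}},\qquad\mu_\ell=\frac1{F_{2\ell+1}},\qquad\Psi(m)=\sup_{\ell\ge1}\ (mh)^{\lambda_\ell}\,\theta^{-\mu_\ell}.$$

The exponents $\lambda_\ell=\frac12,\frac25,\frac5{13},\dots$ decrease to $2-\varphi$. Since $F_{2\ell+3}=3F_{2\ell+1}-F_{2\ell-1}$,

$$\lambda_{\ell+1}=\frac1{3-\lambda_\ell},\qquad\mu_{\ell+1}=\frac{\mu_\ell}{3-\lambda_\ell}.\tag{3}$$

We use the following form of the classical 3-cyclic monotonicity of subdifferentials (cf. Baillon and Haddad, 1977).

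**Lemma 1** *Let $\psi$ be convex with $\psi\ge\psi(0)=0$. If $\gamma\in\partial\psi(q)$ and $\gamma'\in\partial\psi(q')$, then $0\le\psi(q)\le\langle\gamma,q\rangle$ and*

$$-\langle\gamma-\gamma',q-q'\rangle\le\langle\gamma,q'\rangle\le\langle\gamma,q\rangle+\langle\gamma',q'\rangle.$$

## 3. Dissipativity for Inexact ADMM with Full Over-relaxation

Throughout this section, $\alpha=2$ and Assumptions 1 and 2 hold.

### 3.1. The Iteration as a Dynamical System

We move the solution to the origin. Put $w_k=A(x_k-x_\star)$, $s_k=-B(z_k-z_\star)$ and

$$\widehat f(w)=\frac{f(x_\star+A^{-1}w)-f(x_\star)}\rho-\langle u_\star,w\rangle,\qquad
\widehat g(s)=\frac{g(z)-g(z_\star)}\rho+\langle u_\star,s\rangle.$$

Here $s=-B(z-z_\star)$, and $\widehat g=+\infty$ outside the range of $B$. Both functions are nonnegative and vanish at $0$, and $\widehat f$ is $\kappa$-smooth. Moreover,

$$\Phi(z_k)-\Phi(z_\star)=\rho\big(\widehat f(s_k)+\widehat g(s_k)\big).$$

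Define $\xi_k=s_k+u_k-u_\star$, the state $t_{k+1}=2w_{k+1}-\xi_k$, and the nonexpansive map

$$P=(2\operatorname{prox}_{\widehat f}-I)(2\operatorname{prox}_{\widehat g}-I).$$

For $k\ge1$, an exact step from $t_k$ has the form

$$t_k=q_k+\gamma_k,\qquad v_k=q_k-\gamma_k=p_k+\beta_k,\qquad Pt_k=p_k-\beta_k,\tag{4}$$

where $\gamma_k\in\partial\widehat g(q_k)$ and $\beta_k=\nabla\widehat f(p_k)$.

**Lemma 2** *For $k\ge1$, we have $t_{k+1}=Pt_k+e_k$ with $\|e_k\|\le\eta_k$. Also $\|t_k\|\le R_k$ and $\|s_k-q_k\|\le\eta_k/4$.*

We track the energy dissipated by one state and by a pair of states. By (4),

$$\begin{aligned}
\Delta_i&:=\|t_i\|^2-\|Pt_i\|^2=4\langle\gamma_i,q_i\rangle+4\langle\beta_i,p_i\rangle,\\
\Delta_{i,j}&:=\|t_i-t_j\|^2-\|Pt_i-Pt_j\|^2=4\langle\gamma_i-\gamma_j,q_i-q_j\rangle+4\langle\beta_i-\beta_j,p_i-p_j\rangle.
\end{aligned}\tag{5}$$

All four inner products are nonnegative.

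**Lemma 3** *For $k\ge2$,*

$$\Phi(z_k)-\Phi(z_\star)\lesssim\rho\,(\Delta_{k-1}+\Delta_k+R_k\eta_{k-1}).$$

### 3.2. Convergence Analysis across Time Scales

Fix $T\ge4$ and redefine $t_{T+1}=Pt_T$. Divide all vectors by $R_T$ and all function values by $R_T^2$, which leaves $\kappa$ unchanged. Then $\|t_k\|\le1$ for $k\le T+1$, and $\|e_k\|\le\Lambda h$ for $T/2\le k\le T$.

The state may oscillate forever without dissipating, so $\|t_{k+1}-t_k\|$ need not be small. However, the dynamics are symmetric up to dissipated energy. This is analogous to reciprocity in linear dissipative systems (Willems, 1972).

**Lemma 4** *For $T/2+1\le i,j\le T$,*

$$|\langle t_i,t_{j+1}\rangle-\langle t_{i+1},t_j\rangle|\lesssim\Delta_{i,j}+\Delta_{i-1,j}+\Delta_{i,j-1}+\Delta_{i-1}+\Delta_i+\Delta_{j-1}+\Delta_j+h.$$

A symmetric linear isometry is an involution. This suggests measuring how far the trajectory is from having period two. For integers $1\le n\le T/4$, let

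$$D(n)=nh+\max\big\{\|t_i-t_j\|:\ T+1-2n\le i,j\le T+1,\ \ i-j\text{ even}\big\}.$$

**Lemma 5** *For integers $1\le m\le n\le T/4$,*

$$D(m)\lesssim\sqrt{\frac mn\,D(n)}+nh.\tag{6}$$

The golden ratio comes from (6). If $D(n)$ has order $(nh)^\lambda$, then optimizing over $n$ improves the exponent to $1/(3-\lambda)$. The attracting fixed point of this map is $2-\varphi$.

**Theorem 6** *Under Assumptions 1 and 2, $W_T\lesssim\rho R_T^2\,\Psi(1)$ for all $T\ge4$.*

The term $\ell=1$ of $\Psi(1)$ equals $T^{-1/2}$. All the other terms are caused by the errors.

## 4. Worst-Case Trajectories

We prescribe a trajectory first and recover $g$ by convex interpolation, as in performance estimation (Taylor et al., 2017). Put $\pi_0=0$ and $\pi_k=R_k/R_T$ for $1\le k\le T$. The increments of $\pi$ are nonincreasing and at least $h$. In particular, $\pi_k\ge k/T$.

A *record* is a sequence $(q_k,\gamma_k,g_k)_{k=0}^T$, each term consisting of two vectors and a number, with $(q_0,\gamma_0,g_0)=0$. Its *slacks* are

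$$G_{jk}=g_j-g_k-\langle\gamma_k,q_j-q_k\rangle.$$

It has *cost* at most $C$ if

$$\|(q_{k+1}+\gamma_{k+1})-(q_k-\gamma_k)\|\le C(\pi_{k+1}-\pi_k)\qquad(0\le k<T).$$

When records in mutually orthogonal spaces are added, their slacks add, and so do the bounds on their costs.

**Lemma 7** *If a record has nonnegative slacks and cost at most $C$, then $W_T\ge\rho R_T^2\,g_T/(4C^2)$.*

The building block is an oscillation with time scale $n$ and amplitude $a_k$.

**Lemma 8** *Let $1\le n\le T$ be an integer, $S\ge0$, and $a_0=0$, $a_1,\dots,a_T\ge0$. There is a record with*

$$g_k=\frac{Sa_k}n\,\mathbf 1[k>T-n/2],\qquad
G_{jk}\ge\begin{cases}0,&j-k\text{ even},\\ g_j-a_ja_k/n,&j-k\text{ odd}.\end{cases}$$

*Its cost is at most $4S+2\max_k|a_{k+1}-a_k|/(\pi_{k+1}-\pi_k)$.*

A single block can violate convexity by $a_ja_k/n$. During its last $n/2$ steps, it also supplies the extra slack $g_j$. This slack can absorb the violation of a faster block, which the errors build up during those same steps. Nesting the blocks gives the lower bound.

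**Theorem 9** *Under Assumption 2, for all $T\ge4$,*

$$\frac{\rho R_T^2\,\Psi(1)}{6400}\ \le\ W_T\ \lesssim\ \rho R_T^2\,\Psi(1).$$

*The lower bound holds with $f=0$, $A=-B=I$, a finite polyhedral $g$, and exact $z$-updates.*

Thus it suffices for the smooth subproblem alone to be inexact, as it is in the experiments of Zhou and Pan (2024).

## 5. Polynomially Decaying Tolerances

Let $\epsilon_k=\epsilon_1k^{-c}$ with $c>0$, and let $0\le\delta_k\le\epsilon_k$. Constants in this section may depend on all parameters except $T$.

**Corollary 10** *As $T\to\infty$,*

$$W_T\asymp\begin{cases}T^{\varphi-c},&c<2,\\ T^{\varphi-2}(\log T)^\varphi,&c=2,\\ T^{-\psi(c)},&c>2,\end{cases}
\qquad\psi(c)=\min_{\ell\ge1}\frac{2+c\,(F_{2\ell-1}-1)}{2F_{2\ell+1}}.$$

*The $\ell$-th term is minimal exactly for $c_\ell\le c\le c_{\ell-1}$, where $c_0=\infty$ and $c_\ell=2F_{2\ell+2}/(F_{2\ell+2}-1)$. In particular, $W_T\to0$ if and only if $c>\varphi$, and $W_T=O(T^{-1/2})$ if and only if $c\ge3$.*

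The problem in Theorem 9 depends on $T$. In infinite dimension, one problem suffices to show failure.

**Corollary 11** *If $c\le\varphi$, there is a problem on a separable Hilbert space, with $f=0$, and a run of (2) with $\alpha=2$ that starts at a solution and satisfies $\limsup_T[\Phi(z_T)-\Phi(z_\star)]>0$. For $c<\varphi$, the upper limit is $+\infty$.*

**Remark 12 (Averages)** *Telescoping gives $\sum_{k\le T}\Delta_k\le3R_T^2$. By Lemma 3 and convexity, the average of $z_2,\dots,z_T$ has error $O(R_T^2/T)$. So the ergodic rate of Zhou and Pan (2024) does hold at $\alpha=2$, and it needs only $c>1$.*

**Remark 13 (Below the endpoint)** *For $\alpha\in(0,2)$, every run has last-iterate error $O(R_T^2/\sqrt T)$. This follows from Bravo et al. (2019); see Appendix C. Hence $c>3/2$ suffices for convergence, and $c>2$ suffices for the rate $T^{-1/2}$. By Corollary 10, neither condition suffices at $\alpha=2$.*

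**Remark 14 (Beyond the endpoint)** *Take $f=0$, $g(z)=\rho Mz^2/2$, $A=-B=1$ and $b=0$. Exact updates give $z_{k+1}=(1-\frac{\alpha M}{1+M})z_k$ for $k\ge1$. If $\alpha>2$, $M>2/(\alpha-2)$ and $z_1\neq0$, then the iterates and their averages are unbounded. So the conclusion drawn from Theorems 9 and 11 of Zhou and Pan (2024) cannot hold for $\alpha>2$.*

## 6. Conclusion

We have found the worst-case last-iterate error of inexact ADMM at $\alpha=2$, up to constant factors. Tolerances $k^{-c}$ guarantee convergence exactly when $c>\varphi$, and they guarantee the rate $T^{-1/2}$ exactly when $c\ge3$. Our examples use adversarial errors and a dimension that grows with $T$. We have not determined the threshold in fixed dimension, for random errors, or when only the $z$-update is inexact.

## References

V. A. Adona, M. L. N. Gonçalves, and J. G. Melo. Iteration-complexity analysis of a generalized alternating direction method of multipliers. arXiv:1705.06191, 2017.

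J.-B. Baillon and G. Haddad. Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel Journal of Mathematics*, 26:137–150, 1977.

M. Bravo, R. Cominetti, and M. Pavez-Signé. Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. *Mathematical Programming*, 175, 2019. arXiv:1705.09340.

K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao. Peaceman–Rachford splitting method converges ergodically for solving convex optimization problems. arXiv:2501.07807, 2025.

P. L. Combettes. The geometry of monotone operator splitting methods. arXiv:2310.08443, 2023.

D. Davis and W. Yin. Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions. *Mathematics of Operations Research*, 42:783–805, 2017.

J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Mathematical Programming*, 55:293–318, 1992.

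M. Fortin and R. Glowinski. *Augmented Lagrangian Methods*. North-Holland, 1983.

B. Hu and L. Lessard. Dissipativity theory for Nesterov's accelerated method. In *ICML*, 2017.

J. Liang, J. Fadili, and G. Peyré. Convergence rates with inexact non-expansive operators. *Mathematical Programming*, 159, 2016.

P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis*, 16:964–979, 1979.

K. Liu and J. Hu. Sharp last-iterate objective bounds for Douglas–Rachford splitting. arXiv:2612.01305, 2026.

R. Nishihara, L. Lessard, B. Recht, A. Packard, and M. I. Jordan. A general analysis of the convergence of ADMM. In *ICML*, 2015.

A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.

J. C. Willems. Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates. *Archive for Rational Mechanics and Analysis*, 45, 1972.

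Q. Zhou and S. J. Pan. Convergence analysis of inexact over-relaxed ADMM via dissipativity theory. In *ACML*, 2024.

## Appendix A. Proofs for Sections 2 and 3

**Proof of Lemma 1.** The subgradient inequality at $q$, tested at $0$, gives $\psi(q)\le\langle\gamma,q\rangle$. Tested at $q'$, it gives

$$\langle\gamma,q'\rangle\le\langle\gamma,q\rangle+\psi(q')-\psi(q)\le\langle\gamma,q\rangle+\langle\gamma',q'\rangle.$$

By symmetry, the same bound holds for $\langle\gamma',q\rangle$. Hence

$$\langle\gamma,q'\rangle+\langle\gamma-\gamma',q-q'\rangle=\langle\gamma,q\rangle+\langle\gamma',q'\rangle-\langle\gamma',q\rangle\ge0.\qquad\blacksquare$$

**Proof of Lemma 2.** Up to additive constants and the factor $\rho$, the two objectives in (2) are

$$\widehat f(w)+\tfrac12\|w-\xi_k\|^2\qquad\text{and}\qquad\widehat g(s)+\tfrac12\|s-t_{k+1}\|^2.$$

The multiplier update becomes $\xi_{k+1}=2s_{k+1}-t_{k+1}$. Both objectives are $1$-strongly convex, so

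$$\|w_k-\operatorname{prox}_{\widehat f}(\xi_{k-1})\|\le\eta_k/4,\qquad\|s_k-q_k\|\le\eta_k/4.$$

Thus $\|\xi_k-v_k\|\le\eta_k/2$. Since $2\operatorname{prox}_{\widehat f}-I$ is nonexpansive, $\|e_k\|\le(\eta_k+\eta_{k+1})/2\le\eta_k$. Both reflections fix $0$. Hence $\|t_1\|\le R_0+\eta_1/2$ and, by induction, $\|t_k\|\le R_k-\eta_k/2$. $\blacksquare$

We record some consequences of (4), (5) and Lemma 1. First, $\|\gamma_i\|\le\|t_i\|$ and $\|\beta_i\|\le\|v_i\|\le\|t_i\|$. Next,

$$\widehat f(p_i)+\widehat g(q_i)\le\tfrac14\Delta_i,\qquad\|\beta_i\|^2\le\kappa\langle\beta_i,p_i\rangle\le\tfrac\kappa4\Delta_i,\tag{7}$$

where the bound on $\|\beta_i\|^2$ is cocoercivity. Also,

$$|\langle\gamma_i,q_j\rangle|,\ |\langle\beta_i,p_j\rangle|\le\tfrac14(\Delta_i+\Delta_j+\Delta_{i,j}).\tag{8}$$

Finally, smoothness and $\|\nabla\widehat f\|^2\le2\kappa\widehat f$ give

$$\widehat f(p+d)\le2\widehat f(p)+\kappa\|d\|^2.\tag{9}$$

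**Proof of Lemma 3.** The tolerance of the $z$-update gives

$$\widehat g(s_k)\le\widehat g(q_k)+\tfrac12\|q_k-t_k\|^2-\tfrac12\|s_k-t_k\|^2+\tfrac{\eta_k^2}{32}\le\widehat g(q_k)+\langle\gamma_k,s_k-q_k\rangle+\tfrac{\eta_k^2}{32}.$$

So $\widehat g(s_k)\le\Delta_k/4+R_k\eta_k$. From $2q_k=t_k+v_k$ we obtain

$$s_k=\tfrac12(p_{k-1}+p_k)+\tfrac12(\beta_k-\beta_{k-1}+e_{k-1})+(s_k-q_k).$$

By (9), convexity and (7), $\widehat f(s_k)\lesssim\Delta_{k-1}+\Delta_k+\eta_{k-1}^2$. The claim follows because $\eta_k\le\eta_{k-1}\le R_k$. $\blacksquare$

**Proof of Lemma 4.** Substitute $t_{k+1}=v_k-2\beta_k+e_k$ and use (4). This gives

$$\langle t_i,t_{j+1}\rangle-\langle t_{i+1},t_j\rangle=2\langle\gamma_i,q_j\rangle-2\langle\gamma_j,q_i\rangle-2\langle t_i,\beta_j\rangle+2\langle t_j,\beta_i\rangle+\langle t_i,e_j\rangle-\langle e_i,t_j\rangle.$$

The first two terms are bounded by (8), and each of the last two by $\Lambda h$. For the third, write

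$$\langle t_i,\beta_j\rangle=\langle p_{i-1},\beta_j\rangle-\langle\beta_{i-1},\beta_j\rangle+\langle e_{i-1},\beta_j\rangle.$$

By (7) and (8), its modulus is $\lesssim\Delta_{i-1,j}+\Delta_{i-1}+\Delta_j+h$. The fourth term is the same with $i$ and $j$ exchanged. $\blacksquare$

**Proof of Lemma 5.** Put $M=T+1$ and $a=M-2n\ge T/2+1$. Note that $D(n)\le3$.

*Step 1: dissipation in the window.* Fix a lag $0\le r<2n$. For $a\le i\le T-r$,

$$\Delta_{i,i+r}\le\|t_i-t_{i+r}\|^2-\|t_{i+1}-t_{i+r+1}\|^2+8\Lambda h.$$

The sum over these $i$ is at most $\|t_a-t_{a+r}\|^2-\|t_M-t_{M-r}\|^2+16\Lambda nh$. Modulo $2$, we have $a\equiv M$ and $a+r\equiv M-r$. So the two norms differ by at most $2D(n)$, and each is at most $2$. The same argument applies to $\sum\Delta_i$, with boundary term $\|t_a\|^2-\|t_M\|^2$. Therefore

$$\sum_{i=a}^{T-r}\Delta_{i,i+r}\lesssim D(n),\qquad\sum_{i=a}^T\Delta_i\lesssim D(n),\tag{10}$$

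uniformly in $r$.

*Step 2: displacement at even lags.* Let $V_r=\sum_{i=a}^{M-r}\|t_{i+r}-t_i\|^2$. Take an odd $r<2n$ and put $j=i+r$. Then

$$\begin{aligned}\|t_{j+1}-t_i\|^2-\|t_j-t_{i+1}\|^2={}&(\|t_i\|^2-\|t_{i+1}\|^2)-(\|t_j\|^2-\|t_{j+1}\|^2)\\&-2\big(\langle t_i,t_{j+1}\rangle-\langle t_{i+1},t_j\rangle\big).\end{aligned}$$

The first two brackets have modulus at most $\Delta_i+2\Lambda h$ and $\Delta_j+2\Lambda h$. The third is bounded by Lemma 4.

Sum over $a+1\le i\le T-r$, and apply (10) with lags $r-1$, $r$ and $r+1$. The total is $\lesssim D(n)$. The subtracted squares sum to at most $V_{r-1}$. The omitted term $i=a$ of $V_{r+1}$ is at most $D(n)^2\le3D(n)$, because $r+1$ is even. Hence $V_{r+1}-V_{r-1}\lesssim D(n)$. Since $V_0=0$,

$$V_{2m'}\lesssim m'D(n)\qquad(1\le m'\le n).\tag{11}$$

*Step 3: transport to the end of the window.* If $m>n/2$, then $D(m)\le D(n)\le\sqrt{6mD(n)/n}$.

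Now let $m\le n/2$, and take $M-2m\le i<i+2m'\le M$. There are at least $n$ indices $k$ with $a\le k\le M-2m$. By (11), one of them satisfies

$$\|t_{k+2m'}-t_k\|^2\lesssim mD(n)/n.$$

Advance this pair by $i-k\le2n$ steps. Since $P$ is nonexpansive,

$$\|t_{i+2m'}-t_i\|\le\|t_{k+2m'}-t_k\|+4\Lambda nh.$$

Together with $mh\le nh$, this proves (6). $\blacksquare$

**Proof of Theorem 6.** For $1\le m\le T$, the number $\Psi(m)$ is finite, and its first term gives $\Psi(m)\ge\sqrt{m/T}\ge mh$. We claim that

$$nh\ge\Psi(m)\quad\Longrightarrow\quad\frac mn\,\Psi(n)\le\Psi(m)^2.\tag{12}$$

By (3), the term $\ell+1$ of $\Psi(m)$ gives $\Psi(m)^{3-\lambda_\ell}\ge mh\,\theta^{-\mu_\ell}$. As $\lambda_\ell<1$,

$$\frac mn(nh)^{\lambda_\ell}\theta^{-\mu_\ell}=mh\,\theta^{-\mu_\ell}(nh)^{\lambda_\ell-1}\le\Psi(m)^{3-\lambda_\ell}\,\Psi(m)^{\lambda_\ell-1}=\Psi(m)^2.$$

Taking the supremum over $\ell$ proves (12).

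Let $K$ be the constant in (6). Put $\bar n=\lfloor T/4\rfloor\ge T/8$ and $Q=\max_{m\le\bar n}D(m)/\Psi(m)$. Given $m\le\bar n$, set $n=\lceil\Psi(m)/h\rceil$. Then $n\ge m$ and $nh\le2\Psi(m)$.

- If $n\le\bar n$, then (6) and (12) give $D(m)\le K(\sqrt Q+2)\Psi(m)$.
- If $n>\bar n$, then (6) with $\bar n$ gives $D(m)\le K(\sqrt{24m/T}+2\Psi(m))\le7K\Psi(m)$.

Thus $Q\le K(\sqrt Q+7)$, so $Q\lesssim1$. By (10) with $n=1$,

$$\Delta_{T-1}+\Delta_T\lesssim D(1)\lesssim\Psi(1).$$

Undo the scaling and apply Lemma 3, using $\eta_{T-1}/R_T\le\Lambda h\le\Lambda\Psi(1)$. $\blacksquare$

## Appendix B. Proofs for Section 4

**Proof of Lemma 7.** Multiply the vectors by $R_T/(2C)$ and the values by $R_T^2/(4C^2)$. The slacks remain nonnegative. Put $t_k=q_k+\gamma_k$ and $v_k=q_k-\gamma_k$. Then

$$\|t_1\|\le R_1/2\le R_0+\eta_1/2,\qquad\|t_{k+1}-v_k\|\le\eta_{k+1}/2\quad(1\le k<T).$$

Define

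$$\widehat g(z)=\max_{0\le k\le T}\ \{g_k+\langle\gamma_k,z-q_k\rangle\}.$$

Nonnegative slacks give $\widehat g(q_k)=g_k$ and $\gamma_k\in\partial\widehat g(q_k)$. Hence $\operatorname{prox}_{\widehat g}(t_k)=q_k$. The case $k=0$ shows that $0$ minimizes $\widehat g$, with value $0$.

Take $f=0$, $g=\rho\widehat g$, $A=-B=I$, $b=0$ and $(x_\star,z_\star,u_\star)=0$. Choose $\xi_0$ with $\|\xi_0\|\le R_0$ and $\|t_1-\xi_0\|\le\eta_1/2$, and start from $z_0=0$, $u_0=\xi_0$.

At step $k$, return $x_k=(\xi_{k-1}+t_k)/2$ and solve the $z$-update exactly. By induction, the state is $t_k$, and $z_k=q_k$, $\xi_k=v_k$. The suboptimality of $x_k$ is

$$\tfrac\rho8\|t_k-\xi_{k-1}\|^2\le\tfrac{\rho}{32}\eta_k^2=\epsilon_k.$$

So the run is admissible, and its final error is $\rho$ times the rescaled $g_T$. $\blacksquare$

**Proof of Lemma 8.** Let $\omega_i$, for $-2n\le i\le T+2$, be orthonormal vectors. Let $E=\{k:T-n/2<k\le T\}$ and $\zeta_k=\min(2\pi_k,1)$. Then $\zeta_0=0$, and $\zeta_k=1$ on $E$. Define

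$$\tau_k=\frac1{\sqrt n}\sum_{i=0}^{n-1}\omega_{k-2i},\qquad\nu=\frac1{\sqrt n}\sum_{j\in E}(-1)^j(\omega_{j+1}-\omega_{j+2}),$$

so that $\|\tau_k\|=1$ and $\|\nu\|\le2$. With $g_k$ as in the statement, set

$$q_k=a_k(\tau_k+\tau_{k+1}),\qquad\gamma_k=a_k(\tau_k-\tau_{k+1})+(-1)^kS\zeta_k\nu.$$

The vector $\sqrt n(\tau_k+\tau_{k+1})$ is the sum of the $\omega_i$ over the interval $k-2n+2\le i\le k+1$. The vector $\sqrt n(\tau_k-\tau_{k+1})$ is an alternating sum over the same interval. The intervals for $j$ and $k$ overlap in $(2n-|j-k|)_+$ consecutive indices. Therefore

$$\Gamma_{jk}:=\langle\tau_k-\tau_{k+1},\tau_j+\tau_{j+1}\rangle$$

vanishes when $j-k$ is even, and $|\Gamma_{jk}|\le1/n$ always.

Next,

$$\langle\omega_{j+1}-\omega_{j+2},\sqrt n(\tau_k+\tau_{k+1})\rangle=\mathbf 1[j=k]-\mathbf 1[j=k-2n].$$

The second indicator vanishes for $j\in E$ and $k\le T$. Hence $S\langle\nu,q_k\rangle=(-1)^kg_k$, and

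$$\langle\gamma_k,q_j\rangle=a_ja_k\Gamma_{jk}+(-1)^{j+k}\zeta_kg_j.$$

In particular, $\langle\gamma_k,q_k\rangle=\zeta_kg_k=g_k$. It follows that

$$G_{jk}=\big(1-(-1)^{j+k}\zeta_k\big)g_j-a_ja_k\Gamma_{jk},$$

which gives the slack bounds. Finally,

$$(q_{k+1}+\gamma_{k+1})-(q_k-\gamma_k)=2(a_{k+1}-a_k)\tau_{k+1}+(-1)^{k+1}S(\zeta_{k+1}-\zeta_k)\nu.$$

Since $0\le\zeta_{k+1}-\zeta_k\le2(\pi_{k+1}-\pi_k)$, the cost bound follows. $\blacksquare$

**Proof of Theorem 9.** The upper bound is Theorem 6. By Lemma 7, it suffices to build a record with nonnegative slacks, cost at most $40$, and $g_T\ge\Psi(1)$.

*Step 1: the scales.* Set $d_1=\Psi(1)/2$ and $n_1=1$, and define

$$\sigma_\ell=d_\ell^2/n_\ell,\qquad n_{\ell+1}=d_\ell/h,\qquad d_{\ell+1}=\sigma_\ell\,n_{\ell+1}.$$

Then $d_{\ell+1}=d_\ell\sigma_\ell/h$ and $\sigma_{\ell+1}=d_{\ell+1}\sigma_\ell$. So in the sequence

$$d_1/h,\quad d_1,\quad\sigma_1/h,\quad d_2,\quad\sigma_2/h,\quad\dots$$

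each term from the third on is the product of the previous two. This gives $\sigma_\ell/h=d_1^{F_{2\ell+1}}h^{-F_{2\ell-1}}$, that is,

$$T\sigma_\ell=\Big(\frac{d_1}{h^{\lambda_\ell}\theta^{-\mu_\ell}}\Big)^{F_{2\ell+1}}.$$

Since $d_1<\Psi(1)$, there is a first index $J$ with $\sigma_J\le1/T$. We claim that

$$d_1\le\dots\le d_J\le1,\qquad1=n_1\le\dots\le n_J\le T.\tag{13}$$

If $J=1$, this follows from $d_1^2\le1/T$. Let $J>1$. For $\ell<J$ we have $\sigma_\ell>1/T\ge h$, so $d_{\ell+1}>d_\ell$. Also $d_J=\sigma_J/\sigma_{J-1}<1$. Then $d_1\ge d_1^2=\sigma_1>h$, so $n_2>1$, and $n_{\ell+1}=d_\ell/h$ increases for $\ell<J$. Finally, $n_J=d_J/\sigma_{J-1}<T$. This proves (13).

*Step 2: the nested blocks.* For $\ell\le J$, let $N_\ell=\lceil n_\ell\rceil\le\min(2n_\ell,T)$. Define the profiles

$$\chi_k^\ell=\Big(1-\frac{2(T-k)}{N_{\ell+1}}\Big)_+\quad(\ell<J),\qquad\chi_k^J=\pi_k.$$

They lie in $[0,1]$, vanish at $k=0$, and equal $1$ at $k=T$. By (13) and $\pi_k\ge k/T$,

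$$\chi_k^\ell\le\chi_k^{\ell+1}\,\mathbf 1[k>T-N_{\ell+1}/2]\qquad(\ell<J).\tag{14}$$

Let block $\ell$ be the record of Lemma 8 with

$$n=N_\ell,\qquad S=2^{3-\ell},\qquad a_k^\ell=2^{-\ell}d_\ell\,\chi_k^\ell,$$

and write $g_k^\ell$ for its values.

For $\ell<J$, the increments of $a^\ell$ are at most $2^{1-\ell}d_\ell/n_{\ell+1}=2^{1-\ell}h$. Those of $a^J$ are at most $2^{-J}(\pi_{k+1}-\pi_k)$. So block $\ell$ has cost at most $36\cdot2^{-\ell}$.

For $\ell<J$, inequality (14) and $d_{\ell+1}/N_{\ell+1}\ge\sigma_\ell/2$ give

$$\frac{a_j^\ell a_k^\ell}{N_\ell}\le4^{-\ell}\sigma_\ell\,\chi_j^\ell\le g_j^{\ell+1}.\tag{15}$$

For the last block,

$$\frac{a_j^Ja_k^J}{N_J}\le\sigma_J\pi_k\le\frac{\pi_k}T.\tag{16}$$

*Step 3: a scalar block.* Add a one-dimensional record with all values zero and, for $k\ge1$,

$$q_k=\frac{(-1)^k}T,\qquad\gamma_k=(-1)^kH_k,\qquad H_k=3\pi_k-\frac{2k-1}T\ge\pi_k.$$

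For every $0\le k<T$,

$$(q_{k+1}+\gamma_{k+1})-(q_k-\gamma_k)=3(-1)^{k+1}(\pi_{k+1}-\pi_k),$$

so its cost is $3$. Its slacks are $G_{j0}=0$ and $G_{jk}=H_k(1/T-(-1)^kq_j)$ for $k\ge1$. They are nonnegative, and at least $\pi_k/T$ when $j-k$ is odd.

*Step 4: the sum.* Place the $J+1$ blocks in mutually orthogonal spaces and add them. The cost is at most $39$. For even $j-k$, every block has nonnegative slack. For odd $j-k$, the total slack is at least

$$\frac{\pi_k}T+\sum_{\ell=1}^J\Big(g_j^\ell-\frac{a_j^\ell a_k^\ell}{N_\ell}\Big)\ \ge\ g_j^1\ \ge\ 0,$$

by (15) and (16). The final value is at least $g_T^1=2d_1=\Psi(1)$. $\blacksquare$

## Appendix C. Proofs for Section 5

**Proof of Corollary 10.** Assumption 2 holds with $\Lambda=2^{c/2}$, so $W_T\asymp R_T^2\Psi(1)$. Induction with (3) gives

$$\lambda_\ell^2-3\lambda_\ell+1=-\mu_\ell^2.\tag{17}$$

The polynomial on the left has roots $2-\varphi$ and $1+\varphi$, which differ by $\sqrt5$. Hence $\lambda_\ell-(2-\varphi)\ge\mu_\ell^2/\sqrt5$. Letting $\ell\to\infty$ in the definition of $\Psi$ gives $\Psi(1)\ge h^{2-\varphi}$. Therefore

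$$1\le\frac{\Psi(1)}{h^{2-\varphi}}\le\sup_{\mu\ge0}\exp\Big(\mu\log\frac1\theta-\frac{\mu^2}{\sqrt5}\log\frac1h\Big)=\exp\Big(\frac{\sqrt5\,\log^2\theta}{4\log(1/h)}\Big).$$

If $c<2$, then $R_T\asymp T^{1-c/2}$, $h\asymp1/T$ and $\theta\asymp1$. If $c=2$, then $R_T\asymp\log T$, $h\asymp1/(T\log T)$ and $\theta\asymp1/\log T$. In both cases the right side is bounded, so $W_T\asymp R_T^2h^{2-\varphi}$. This gives the first two rates.

If $c>2$, then $R_T\asymp1$, $h\asymp T^{-c/2}$ and $\theta\asymp T^{1-c/2}$. Uniformly in $\ell$, the $\ell$-th term of $\Psi(1)$ has order $T^{-\psi_\ell}$, where

$$\psi_\ell=\tfrac c2\lambda_\ell-(\tfrac c2-1)\mu_\ell.$$

This is the $\ell$-th term in the definition of $\psi(c)$. By (3) and (17), $\lambda_\ell-\lambda_{\ell+1}=\mu_\ell\mu_{\ell+1}$. Also $\mu_\ell-\mu_{\ell+1}=F_{2\ell+2}\,\mu_\ell\mu_{\ell+1}$. So

$$\psi_\ell-\psi_{\ell+1}=\mu_\ell\mu_{\ell+1}\big[F_{2\ell+2}-\tfrac c2(F_{2\ell+2}-1)\big],$$

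which has the sign of $c_\ell-c$. Since $c_\ell$ decreases strictly to $2$, the minimum is attained as stated. $\blacksquare$

**Proof of Corollary 11.** For $i\ge2$, apply the lower bound of Theorem 9 with $R_0=0$, horizon $2^i$, and the shifted tolerances $(\epsilon_{2^i+k})_{k\ge1}$. The accumulated radius has order $2^{i(1-c/2)}$, and $h\asymp2^{-i}$. Since $\Psi(1)\ge h^{2-\varphi}$, we obtain a function $g^{(i)}\ge g^{(i)}(0)=0$ and a run from the origin whose final error is at least a constant times $2^{i(\varphi-c)}$.

On the Hilbert direct sum of these spaces, let $f=0$ and $g=\sum_ig^{(i)}$. This $g$ is closed, proper and convex, and the updates separate across components. Update component $i$ exactly, except at steps $2^i+1,\dots,2^{i+1}$, where it follows its prescribed run. It is at the origin when that run begins.

At each step, only finitely many components are nonzero and at most one is inexact. So the run is admissible. All components contribute nonnegative values, so the error at step $2^{i+1}$ is at least a constant times $2^{i(\varphi-c)}$. $\blacksquare$

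**Proof of Remark 13.** For general $\alpha$, use the state $t_{k+1}=\alpha w_{k+1}+(1-\alpha)s_k-(u_k-u_\star)$. The computation in Lemma 2 gives, for $k\ge1$,

$$t_{k+1}=(1-\tfrac\alpha2)t_k+\tfrac\alpha2(Pt_k+e_k),\qquad\|e_k\|\le\eta_k,\qquad\|t_k\|=O(R_k).$$

Theorem 1.1 of Bravo et al. (2019, arXiv version) implies the following. If $P$ is nonexpansive, $\alpha\in(0,2)$ and $\sup_k\|Pt_k-t_1\|\le R$, then

$$\|t_T-Pt_T\|\le C_\alpha\Big(\frac R{\sqrt T}+\sum_{k=1}^T\frac{\|e_k\|}{\sqrt{T-k+1}}\Big).$$

Set the errors after step $T$ to zero, so that $R=O(R_T)$. Splitting the sum at $T/2$ and using $T\eta_T\le R_T$ gives $\|t_T-Pt_T\|=O(R_T/\sqrt T)$.

Hence $\Delta_T=O(R_T^2/\sqrt T)$. Since $q_T-p_T=(t_T-Pt_T)/2$, we also have $\|s_T-p_T\|=O(R_T/\sqrt T)$. The claim follows from (7), (9) and the bound on $\widehat g(s_T)$ in the proof of Lemma 3. $\blacksquare$
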